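# A short proof of the lower bound for differentially private integer partitions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aldà and Simon showed that releasing a partition of the integer $N$ under $\varepsilon$-differential privacy has minimax $L_1$-risk $\Omega(\sqrt{N/\varepsilon})$ if $N\ge 1/(2\varepsilon)$, and $\Omega(N)$ otherwise. We prove both bounds at once, with explicit constants, for $N\ge2$, $0<\varepsilon\le1$ and a universe of at least $N$ elements. The proof averages one triangle inequality and needs nothing beyond the definition of privacy. For $N\ge4$, the same argument recovers Manurangsi's optimal logarithmic improvement in the case of pure differential privacy.

*Keywords:* Randomized algorithms, Differential privacy, Integer partitions, Lower bounds

## 1. Introduction

Differential privacy [1] limits the influence of any single record on a published statistic, and this limit has a price in accuracy. We consider this price for the sorted list of counts in a database of $N$ records, that is, for a partition of the integer $N$. Password frequency lists and degree sequences of graphs are of this form.

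Blocki, Datta and Bonneau [2] gave an $\varepsilon$-differentially private mechanism for this task with $L_1$-error $O(\sqrt N/\varepsilon)$. Aldà and Simon [3] proved that the minimax risk is $\Omega(\sqrt{N/\varepsilon})$ if $N\ge1/(2\varepsilon)$ and $\Omega(N)$ otherwise (for $\varepsilon<1/8$, according to the account in [5]). Suresh [4] then lowered the upper bound to $O(\sqrt{(N/\varepsilon)\log(2/\varepsilon)})$ for $\Omega(1/N)\le\varepsilon\le1$. Manurangsi [5] matched it for $(\log N)/N<\varepsilon<10^{-6}$ and inputs of size at most $N$. His bound also covers approximate differential privacy, which we do not treat.

In this note we give a short, self-contained proof of the theorem of Aldà and Simon, for $N\ge2$, $0<\varepsilon\le1$ and a universe of at least $N$ elements. It treats both ranges of $N$ together and uses inputs of size exactly $N$. In a separate section we show that, for $N\ge4$, a different choice of inputs yields the optimal logarithmic factor as well. The orders of these bounds are known, and our contribution is the proof.

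The lower bounds in [3–5] encode Boolean vectors as partitions and then invoke a separate result on the difficulty of recovering such vectors. In [3] this is Assouad's Lemma [6], which is preceded by a section of statistical preliminaries. In [4,5] it is a lower bound for privately releasing a Boolean vector. To apply it, [5] bounds the distortion of the encoding, decodes the output to a nearest codeword, and transfers privacy and accuracy to the resulting Boolean mechanism.

We keep a cube of inputs but dispense with recovering the vector. The $L_1$-error is already a sum over positions, and privacy applies directly to the expected error at each position. Hence the proof needs no decoder, hypothesis test or distance between distributions. One large leading part keeps the size equal to $N$, in place of the paired parts of [4] (see also [5, Section 6]).

The underlying ideas are due to others. Averaging over pairs of neighbouring vertices of a cube is the idea behind Assouad's Lemma. It is combined with group privacy in [4,5] and, in a general setting, by Acharya, Sun and Zhang [7]. The blocks of doubling width in Section 5 are adapted from [5, Lemma 8].

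## 2. Databases, partitions, privacy and risk

*Databases and partitions.* A database is a sequence $D=(n_0,n_1,\dots)$ of non-negative integers with finite sum, called its size. The entry $n_i$ counts the records of type $i$, and we number positions from $0$. Finite sequences are extended by zeros. Two databases are *adjacent* if $\|D-D'\|_1=1$.

A partition of $N$ is a non-increasing sequence of non-negative integers with sum $N$. We write $\mathcal P$ for the countable set of partitions of all non-negative integers. Sorting a database $D$ gives a partition $f(D)$. We assume throughout that the universe has at least $N$ types. Then every partition $D$ of $N$ is itself a database of size $N$, with $f(D)=D$.

**Definition 1** ([1]). A randomized mechanism $\mathcal M$ from databases to $\mathcal P$ is *$\varepsilon$-differentially private* if
$$\Pr[\mathcal M(D)\in S]\le e^{\varepsilon}\Pr[\mathcal M(D')\in S]$$
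for all adjacent $D,D'$ and all $S\subseteq\mathcal P$.

*Risk.* As in [3], the risk and the minimax risk are
$$R(D,\mathcal M)=\mathbb E\,\|\mathcal M(D)-f(D)\|_1,\qquad R^\star=\inf_{\mathcal M}\ \sup_{\|D\|_1=N}R(D,\mathcal M).$$
The infimum ranges over all $\varepsilon$-differentially private mechanisms. These may depend on $N$ and may output a partition of any integer.

## 3. One prerequisite from privacy

We use the standard group privacy property in the following form. If $\mathcal M$ is $\varepsilon$-differentially private and $\|D-D'\|_1=d$, then every function $\varphi:\mathcal P\to[0,\infty)$ satisfies
$$\mathbb E\,\varphi(\mathcal M(D))\le e^{\varepsilon d}\,\mathbb E\,\varphi(\mathcal M(D')).\tag{1}$$
Indeed, $D$ and $D'$ are joined by $d$ steps between adjacent databases, so $\Pr[\mathcal M(D)=g]\le e^{\varepsilon d}\Pr[\mathcal M(D')=g]$ for every $g\in\mathcal P$. Multiplying by $\varphi(g)$ and summing over $g$ gives (1).

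## 4. The lower bound

**Theorem 1.** *Let $N\ge2$ and $0<\varepsilon\le1$, and let the universe have at least $N$ elements. Then*
$$R^\star\ge\frac1{48}\min\Big\{N,\sqrt{N/\varepsilon}\Big\}.$$
*In particular, $R^\star\ge\frac1{68}\sqrt{N/\varepsilon}$ if $N\ge1/(2\varepsilon)$, and $R^\star\ge N/48$ if $N<1/(2\varepsilon)$.*

**Proof.** Put $k=\lfloor\min\{N/2,1/\varepsilon\}\rfloor$ and $m=\lfloor\sqrt{N/(2k)}\rfloor$. These are positive integers with $\varepsilon k\le1$ and $2km^2\le N$. Let $\mathcal D$ consist of the $2^m$ sequences $D=(n_0,n_1,\dots,n_m)$ with
$$n_i\in\{k(m-i),\ k(m-i+1)\}\quad(1\le i\le m),\qquad n_0=N-(n_1+\dots+n_m).$$
Each is a partition of $N$, because $km\ge n_1\ge\dots\ge n_m\ge0$ and $n_0\ge N-km^2\ge km$.

Fix an $\varepsilon$-differentially private mechanism $\mathcal M$. For $1\le i\le m$, let $r_i(D)=\mathbb E\,|\mathcal M(D)_i-n_i|$ be its error at position $i$. Let $D^i\in\mathcal D$ arise from $D$ by switching $n_i$ to its other value $n_i'$. This changes $n_i$ and $n_0$ by $k$ each, so $\varepsilon\|D-D^i\|_1\le2$. The triangle inequality and (1) give
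$$k\ \le\ \mathbb E\,|\mathcal M(D)_i-n_i|+\mathbb E\,|\mathcal M(D)_i-n_i'|\ \le\ r_i(D)+e^2\,r_i(D^i).\tag{2}$$
Average over $D\in\mathcal D$ and sum over $i$. Since each map $D\mapsto D^i$ permutes $\mathcal D$, we obtain
$$km\ \le\ \frac{1+e^2}{|\mathcal D|}\sum_{D\in\mathcal D}\sum_{i=1}^m r_i(D)\ \le\ (1+e^2)\max_{D\in\mathcal D}R(D,\mathcal M).\tag{3}$$
Finally, $\lfloor t\rfloor\ge t/2$ for $t\ge1$, so
$$km\ge\sqrt{Nk/8}\ge\min\big\{N,\sqrt{N/\varepsilon}\big\}/\sqrt{32}.$$
The bound follows from $\sqrt{32}\,(1+e^2)<48$. The minimum equals $N$ if $N<1/(2\varepsilon)$ and is at least $\sqrt{N/(2\varepsilon)}$ otherwise, which gives the two special cases. ∎

**Remark.** None of the three hypotheses can simply be dropped.

- For $N=1$ there is only one partition, so $R^\star=0$.
- For a universe of $B$ elements, a noisy histogram gives error $O(B/\varepsilon)$, so the universe must be large. The proof uses only $m+1$ types.
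- For $\varepsilon\ge1$ one has $R^\star=O(\sqrt N e^{-\varepsilon})$ [5, Theorem 6], so $\varepsilon$ must be bounded. Any constant bound will do, at the cost of a different constant in the theorem. For $\varepsilon>1$, the same proof with $k=1$ and $e^{2\varepsilon}$ in place of $e^2$ gives $R^\star\ge\lfloor\sqrt{N/2}\rfloor/(1+e^{2\varepsilon})$, which is the order obtained in [4, Theorem 2].

## 5. The optimal logarithmic factor

The proof of Theorem 1 is complete. We now apply its inequalities (2) and (3) to a second family of inputs. Instead of changing one part by $k$, a switch will change $k/h$ equal parts by $h$ each, where $h$ ranges over powers of two.

**Theorem 2.** *Let $N\ge4$ and $0<\varepsilon\le1$, and let the universe have at least $N$ elements. Then*
$$R^\star\ge\frac1{95}\min\Big\{N,\sqrt{(N/\varepsilon)\log_2(2/\varepsilon)}\Big\}.$$

**Proof.** Let $k=2^L$, with $L\ge0$, be the largest power of two not exceeding $\min\{N/4,1/\varepsilon\}$. Define the positive integers
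$$s=\min\{L+1,\lfloor N/(4k)\rfloor\},\qquad q=\big\lfloor\sqrt{N/(4ks)}\big\rfloor,\qquad m=qs.$$
Let $h_1\ge\dots\ge h_m$ list each of the numbers $2^{s-1},\dots,2,1$ exactly $q$ times. Every $h_i$ divides $k$. Put $H_i=h_i+\dots+h_m$ and $H_{m+1}=0$. Summing a geometric series gives $H_i\le2qh_i$.

Let $\mathcal D$ consist of the $2^m$ sequences formed by an entry $n_0$ followed by consecutive blocks $B_1,\dots,B_m$. Block $B_i$ has $k/h_i$ positions, which either all hold $H_i$ or all hold $H_{i+1}$. The entry $n_0$ makes the total equal to $N$. The entries after $n_0$ are non-increasing. Each block sums to at most $2qk$, so all blocks together sum to at most $2kq^2s\le N/2$. Hence $n_0\ge N/2$, and every member of $\mathcal D$ is a partition of $N$.

Let $D^i$ arise from $D$ by switching block $B_i$. This changes the block by $k$ in $L_1$-norm and changes $n_0$ by $k$, so again $\varepsilon\|D-D^i\|_1\le2$. Therefore (2) holds with the $L_1$-norm on $B_i$ in place of the absolute value, and with
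$$r_i(D)=\mathbb E\sum_{j\in B_i}|\mathcal M(D)_j-n_j|.$$
The blocks are disjoint, so (3) follows as before. Thus
$$(1+e^2)R^\star\ge km=kqs\ge\tfrac14\sqrt{Nks}.$$

It remains to bound $ks$. If $k>N/8$ or $s=\lfloor N/(4k)\rfloor$, then $ks\ge N/8$. Otherwise $s=L+1$ and $2k\le N/4$, so the maximality of $k$ forces $2k>1/\varepsilon$. Then $\log_2(2/\varepsilon)<L+2\le2s$, and hence $ks\ge\log_2(2/\varepsilon)/(4\varepsilon)$. In both cases
$$ks\ge\tfrac18\min\{N,\ \varepsilon^{-1}\log_2(2/\varepsilon)\}.$$
The claim follows from $4\sqrt8\,(1+e^2)<95$. ∎

Theorem 2 is optimal up to a constant factor throughout its range. The mechanism that always outputs the empty partition has risk $N$, and the mechanism of [4, Theorem 1] has risk $O(\sqrt{(N/\varepsilon)\log(2/\varepsilon)})$ for $\Omega(1/N)\le\varepsilon\le1$.
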